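\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\OO}{\mathscr{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ssum}{\sideset{}{^{\ast}}\sum}
\newcommand{\osum}{\sideset{}{^{\circ}}\sum}

\begin{document}

\title{Level Repulsion without the Mean-Field Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
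We study real symmetric matrices with independent Gaussian entries of arbitrary means and variances. We prove that the $k$-point correlation function, weighted by an explicit overlap of the $k$ eigenvectors, is bounded by a multiple of the Vandermonde determinant. The same holds for the Anderson model with bounded single-site densities, where we obtain a weighted cubic analogue of Minami's estimate. If the variance profile is an expander with polynomially small second singular value and the mean has bounded norm, we remove the weight: an interval $I$ contains $k$ eigenvalues (singular values, in the bipartite case) with probability $O((N|I|)^{k(k+1)/2})$. For the Dyson Brownian motion of covariance matrices with regular initial data and bounded aspect ratio, we obtain this estimate away from the origin, up to logarithms, at times $N^{-1+\e}\leq t\leq N^{-\e}$. For centered Gaussian weights on an arbitrary graph, we deduce Wegner and Minami estimates away from zero energy that are uniform in the volume and the degree.
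\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The eigenvalues of the GOE have a joint density proportional to
\begin{align}
\prod_{i<j}|\lambda_i-\lambda_j|\ e^{-\frac N4\sum_i\lambda_i^2}.
\end{align}
The Vandermonde factor makes clusters rare. A bulk interval $I$ of length $|I|\ll N^{-1}$ contains $k$ eigenvalues with probability of order $(N|I|)^{k(k+1)/2}$, against $(N|I|)^k$ for independent points. By an \emph{optimal level repulsion estimate} we mean an upper bound of this strength, valid however short $I$ is. Such a bound does not follow from convergence of the local statistics, which is now known for random regular graphs of fixed degree \cite{HHW}, \cite{OA} and for noncomposite polynomials in Wigner matrices \cite{GHW}, because these limits only see the scale $N^{-1}$. Three lines of work address shorter scales.
\begin{itemize}
\item Erd\H{o}s, Schlein and Yau \cite{ESY} proved level repulsion for Wigner matrices with smooth entries. For a regular matrix plus a small GOE component, Landon and Yau \cite[Theorem 3.6]{LY} bounded the probability of a gap below $u/N$ by $N^{\delta}u^{2-r}$, for any $\delta,r>0$.
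\item Anti-concentration gives tail bounds for gaps of Wigner matrices \cite{NTV}, randomly sparsified matrices \cite{LL} and sample covariance matrices \cite{CLOS}.
\item The estimates of Wegner \cite{We} and Minami \cite{Min}, \cite{CGK} give the Poisson exponent $k$ for random potentials. They hold with sharp dependence on the dimension if the matrix contains a GOE component \cite{APSSS} or GOE blocks along its diagonal \cite{PSSS}.
\end{itemize}
The first two concern randomness that is spread evenly over the matrix, and the third does not detect repulsion.

Yang \cite{Y} met this obstacle when studying the Dyson Brownian motion (DBM) of a covariance matrix $H^*H$ through the linearization
\begin{align}\label{eq:lin}
X\ =\ \begin{pmatrix}0&H\\ H^*&0\end{pmatrix}.
\end{align}
The noise vanishes on the diagonal blocks, so $X$ is not mean-field. That paper singles out optimal level repulsion for $X$ as the missing estimate, and works around it by a comparison with the Wigner flow. This raises a broader question: when do the eigenvalues repel if the noise lives on the edges of an arbitrary graph? Some condition is needed, since the spectra of two connected components are independent.

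Our main result, Theorem \ref{thm:main}, shows that any loss of repulsion is controlled by one explicit functional of the eigenvectors, which we call their overlap. It holds for every graph, every choice of variances and every mean. We then estimate the overlap in three settings. On expanders of degree $N^{\e}$ we obtain the optimal estimate for every $k$, with no loss in $N$ (Theorem \ref{thm:exp}). For the flow of \cite{Y} we obtain it up to logarithms (Theorem \ref{thm:dbm}). On an arbitrary graph, with mean zero and away from zero energy, the case $k=1$ yields Wegner and Minami estimates without the diagonal blocks required in \cite{PSSS} (Theorem \ref{thm:wm}). We treat only real matrices, and we make no claim about limiting statistics. No local law is used, and we do not rely on the results of \cite{Y}.

The proof rotates $k(k+1)/2$ rows of the matrix into independent copies. The Vandermonde determinant appears as a Jacobian, as in Weyl's integration formula, and the remaining integral is bounded because the rotation has bounded rank and bounded algebraic degree. Counting zeros along a Gaussian rotation is an idea of Kane \cite{Ka}, and changes of variables from the disorder to several eigenvalues appear in Klopp's work \cite{Kl}. Our overlap estimates use the compressible vectors of \cite{RV}, in a multiscale form close to \cite{BR} and \cite{Co}, and a comparison lemma of van Handel \cite{vH}.

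\subsection{Notation}
We fix $k\geq1$ and put
\begin{align}
n\ =\ \frac{k(k+1)}2,\qquad \Delta(\mathbf E)\ =\ \prod_{a<b}|E_a-E_b|\quad(\mathbf E\in\R^k),
\end{align}
so that $\int_{I^k}\Delta\leq|I|^n$. The eigenvalues of a symmetric matrix are denoted $\lambda_i$, with orthonormal eigenvectors $\psi_i$. The symbol $\sum^*$ is a sum over ordered $k$-tuples of distinct indices. Inside it, $\boldsymbol\lambda\in\R^k$ is the tuple of eigenvalues and $\EE$ is the span of their eigenvectors. We write $\NN_I$ for the number of eigenvalues in $I$, and $(m)_k=m(m-1)\cdots(m-k+1)$. Norms without subscript are Euclidean or operator norms, and $\phi^2$ is the entrywise square of a vector $\phi$. A vector is $m$-\emph{sparse} if it has at most $m$ nonzero entries, and $d_m(\phi)$ is the distance from $\phi$ to such vectors. Constants $c,C>0$ depend only on the fixed parameters of the statement being proved. The Gaussian estimates (G1)--(G5) are stated in the appendix.

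\section{Matrix ensembles and the overlap}
Let $\V$ be a set with $\sN$ elements. A \emph{variance profile} is a symmetric matrix $S=(S_{xy})_{x,y\in\V}$ with nonnegative entries. We consider
\begin{align}\label{eq:model}
X\ =\ X_0+W,
\end{align}
where $X_0$ is deterministic and real symmetric, and $W$ is real symmetric with entries $W_{xy}\sim N(0,S_{xy})$ that are independent up to symmetry.

The model is \emph{bipartite} if $\V=\V_1\sqcup\V_2$, with $|\V_1|=M\geq N=|\V_2|$, and $X$ has the form \eqref{eq:lin}. Its positive eigenvalues are then the nonzero singular values of $H$. A vector $(u,v)\in\R^{\V_1}\oplus\R^{\V_2}$ is \emph{balanced} if $\|u\|=\|v\|$, and a subspace is balanced if all its vectors are. The positive spectral subspace of $X$ is balanced, because $(u,v)\mapsto(u,-v)$ maps it to the negative one.

\begin{definition}
The \emph{overlap} of a subspace $\EE\subset\R^{\V}$ on a set $\Lambda\subset\V$ is
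\begin{align}
\OO_\Lambda(\EE)\ =\ \min_K\ \sum_{x\in\Lambda}\Big(\sum_{y\in\V}S_{xy}K_{xy}^2\Big)^{1/2},
\end{align}
where $K$ runs over symmetric matrices with range in $\EE$ and $\|K\|_{\HS}=1$. We write $\OO=\OO_{\V}$.
\end{definition}
For example, the overlap vanishes if $\EE$ contains two orthogonal unit vectors whose supports are not joined by an edge of $S$. It is of order one if $S_{xy}=1/\sN$ and $\EE$ is a uniformly random $k$-plane.

\subsection{Main results: the Vandermonde bound}
\begin{theorem}\label{thm:main}
There is a constant $C_k$, depending only on $k$, such that for every model \eqref{eq:model}, every $\Lambda\subset\V$ and every Borel function $f\geq0$ on $\R^k$,
\begin{align}\label{eq:main}
\E\ssum f(\boldsymbol\lambda)\,\OO_\Lambda(\EE)^n\ \leq\ C_k|\Lambda|^n\int_{\R^k}f(\mathbf E)\prod_{a<b}|E_a-E_b|\ \dd\mathbf E.
\end{align}
\end{theorem}
For a random potential, the Gaussian assumption is unnecessary. Given a plane $\EE$, let $b(\EE)$ be the minimum of $\sum_x|\chi(x)\chi'(x)|$ over its orthonormal bases $(\chi,\chi')$. It vanishes exactly when $\EE$ is spanned by two vectors with disjoint supports.

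\begin{theorem}\label{thm:and}
Let $X=X_0+\operatorname{diag}(\omega)$, where $X_0$ is any real symmetric matrix and the $\omega_x$ are independent with densities bounded by $\rho$. Then \eqref{eq:main} holds with $S=\operatorname{Id}$ in the overlap and with $C_k\rho^n$ in place of $C_k$. Moreover, with an absolute constant $C$, every interval $I$ satisfies
\begin{align}\label{eq:cubic}
\E\sum_{i\neq j}\one(\lambda_i,\lambda_j\in I)\ b(\operatorname{span}(\psi_i,\psi_j))\ \leq\ C(\rho\,\sN|I|)^3.
\end{align}
\end{theorem}
Minami's estimate is \eqref{eq:cubic} with no weight and with exponent $2$, and it leads from localization to Poisson statistics \cite{Min}. The cubic bound gives a statement in the opposite direction. Suppose that $\rho$ is fixed and the points $\sN(\lambda_i-E)$ converge to a Poisson process of intensity $\varrho>0$. Let $I=E+[0,s/\sN]$ and let $\EE_I$ be its spectral subspace. Then \eqref{eq:cubic} gives
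\begin{align}
\limsup_{\sN\to\infty}\ \E\big[\,b(\EE_I)\ \big|\ \NN_I=2\,\big]\ \leq\ C\rho^3\varrho^{-2}e^{\varrho s}s .
\end{align}
Thus Poisson statistics force pairs of close levels to come from nearly disjoint states. Inside the localized phase, a related separation of localization centers was proved by Nakano \cite{Na}.

\subsection{Applications to random matrix ensembles}
\begin{definition}
Let $L\geq1$ and $0<\e\leq1/2$. Suppose either that $\V_1=\V_2=\V$ has $N$ elements, or that the model is bipartite with $M\leq LN$. We call the model $(L,\e)$-\emph{expanding} if
\begin{align}
\|X_0\|\leq L,\qquad L^{-1}\leq\sum_yS_{xy}\leq L\quad(x\in\V),\qquad \big\|S|_{\V_1\times\V_2}-N^{-1}\one\one^*\big\|\leq N^{-\e}.
\end{align}
\end{definition}
For example, take $S=A/d$, where $A$ is the adjacency matrix of a regular or biregular bipartite graph with degree $d$ on $\V_1$. The last condition asks that the nontrivial eigenvalues of $A$ be at most $dN^{-\e}$ in modulus. For large $N$ it holds for all Ramanujan graphs, and Ramanujan bigraphs with $M\leq LN$, of degree $d\geq N^{3\e}$.

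\begin{theorem}\label{thm:exp}
There are $C$ and $N_0$, depending only on $k,L,\e$, such that the following holds for every $(L,\e)$-expanding model with $N\geq N_0$. For every interval $I$, contained in $(0,\infty)$ in the bipartite case,
\begin{align}
\PP(\NN_I\geq k)\ \leq\ \E(\NN_I)_k\ \leq\ C(N|I|)^{k(k+1)/2}.
\end{align}
\end{theorem}
The GOE shows that neither the exponent nor the power of $N$ can be improved. By a covering argument, the smallest gap in a fixed bounded interval (positive, in the bipartite case) is below $uN^{-3/2}$ with probability $O(u^2)$. This is the scale of the smallest GOE gap \cite{FTW}.

We next consider the flow of \cite{Y}.

\begin{theorem}\label{thm:dbm}
Let $H=V+\sqrt{t/N}\,G$, where $V$ is a real $M\times N$ matrix with singular values $V_1,\ldots,V_N$, $M\geq N$, and $G$ has independent standard Gaussian entries. Let $p_k$ be the $k$-point correlation function of the singular values of $H$, so that $\E\sum^*f(\boldsymbol\lambda)=\int fp_k$ for $f$ supported in $(0,\infty)^k$.
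\begin{enumerate}
\item For all $V$ and all $t>0$ we have $p_k\leq C_k(N/\sqrt t)^n\Delta$ almost everywhere.
\item Fix $L\geq1$ and $\e>0$. Suppose that $M\leq LN$, $N^{-1+\e}\leq t\leq N^{-\e}$, $E\geq1/L$, and
\begin{align}\label{eq:reg}
L^{-1}N\eta\ \leq\ \#\{i:|V_i-E|\leq\eta\}\ \leq\ LN\eta\qquad(t\leq\eta\leq1).
\end{align}
Then for large $N$ we have $p_k\leq C(N\log^4N)^n\Delta$ almost everywhere on $[E-t,E+t]^k$.
\end{enumerate}
\end{theorem}
Condition \eqref{eq:reg} is the counting form, at one energy, of the $(g,G)$-regularity assumed in \cite{Y}. No bound on $\|V\|$ is needed. Our last application makes no assumption on the geometry of the graph.

\begin{theorem}\label{thm:wm}
Fix $a,\kappa\in(0,1]$. Suppose that $X_0=0$ and $\sum_yS_{xy}\leq1$ for all $x$. Suppose also that for some integer $D\geq1$ each row of $S$ has at most $D$ nonzero entries, all at most $D^{-a}$. Then every interval $I$ disjoint from $(-\kappa,\kappa)$ satisfies
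\begin{align}
\E(\NN_I)_k\ \leq\ C(\sN|I|)^k,
\end{align}
where $C$ depends only on $k,a,\kappa$.
\end{theorem}
This covers weights of variance $1/D$ on any graph of maximal degree $D$. Zero energy must be excluded, because \eqref{eq:lin} has at least $M-N$ zero eigenvalues.

\section{An area inequality for low-rank families}
The following deterministic lemma is the source of the Vandermonde factor. Let $\Theta$ be $\R^n$ or $(\R/2\pi\mathbb Z)^n$. On the torus, a polynomial means a polynomial in the $\cos\theta_l$ and $\sin\theta_l$. For a family $Y(\theta)$ of symmetric matrices and unit eigenvectors $\psi_1,\ldots,\psi_k$ of $Y(\theta)$, define
\begin{align}
J\ =\ \Big|\det\big(\langle\psi_a,\partial_{\theta_l}Y\,\psi_b\rangle\big)_{1\leq a\leq b\leq k,\ 1\leq l\leq n}\Big|.
\end{align}
Let $\sum^\circ$ be the part of $\sum^*$ in which all $k$ eigenvalues are simple.

\begin{lemma}\label{lem:area}
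Let $Y(\theta)=Y_0+UT(\theta)U^*$, where $Y_0$ is real symmetric, $U$ has $r$ orthonormal columns, and $T(\theta)$ is real symmetric with polynomial entries of degree at most $m$. Then for every Borel $f\geq0$,
\begin{align}
\int_\Theta\osum f(\boldsymbol\lambda)\,J\ \dd\theta\ \leq\ C(k,r,m)\int f\Delta .
\end{align}
The constant does not depend on the dimension, on $Y_0$, or on the coefficients of $T$.
\end{lemma}
\begin{proof}
Let $\mathscr M$ be the set of $(\theta,\psi_1,\ldots,\psi_k)$ such that the $\psi_a$ are unit eigenvectors of $Y(\theta)$ for distinct simple eigenvalues $\lambda_a$, and $J>0$. It is a smooth $n$-manifold on which $\theta$ is a local coordinate. It suffices to bound $\int_{\mathscr M}fJ\,|\dd\theta|$. First-order perturbation theory gives
\begin{align}
\langle\psi_a,\dd Y\psi_a\rangle=\dd\lambda_a,\qquad \langle\psi_a,\dd Y\psi_b\rangle=(\lambda_b-\lambda_a)\langle\psi_a,\dd\psi_b\rangle\quad(a<b).
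\end{align}
Taking the wedge product of these $n$ forms, we obtain
\begin{align}
J\,|\dd\theta|\ =\ \Delta(\boldsymbol\lambda)\,|\dd\lambda_1\wedge\cdots\wedge\dd\lambda_k\wedge\omega|,\qquad\omega=\bigwedge_{a<b}\langle\psi_a,\dd\psi_b\rangle .
\end{align}
Since $J>0$, the map $\boldsymbol\lambda:\mathscr M\to\R^k$ is a submersion. Its fibers $\mathscr M_{\mathbf E}$ have dimension $p=n-k$, and Fubini's theorem gives
\begin{align}
\int_{\mathscr M}fJ\,|\dd\theta|\ =\ \int f(\mathbf E)\Delta(\mathbf E)\Big(\int_{\mathscr M_{\mathbf E}}|\omega|\Big)\dd\mathbf E .
\end{align}
When $k=1$ the inner integral counts points. We bound it by a constant whenever no $E_a$ is an eigenvalue of $Y_0$, which excludes only a null set.

On $\mathscr M_{\mathbf E}$, the vector $\psi_a$ lies in the fixed $r$-dimensional space $(Y_0-E_a)^{-1}\operatorname{Ran}U$. Let the columns of $Q_a$ be an orthonormal basis of this space, and write $\psi_a=Q_ac_a$. For every $c\in\R^r$, the vector $(Y(\theta)-E_a)Q_ac$ lies in $\operatorname{Ran}U$. Simplicity and $J>0$ are open conditions. Hence $\mathscr M_{\mathbf E}$ is identified with a relatively open subset of
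\begin{align}
\mathscr Z\ =\ \big\{(\theta,c_1,\ldots,c_k):\ \|c_a\|^2=1,\ \ U^*(Y(\theta)-E_a)Q_ac_a=0\ \text{ for all }a\big\}.
\end{align}
This is a real algebraic set in at most $2n+kr$ variables, defined by equations of degree at most $m+2$.

On the fiber we have $\langle\psi_a,\dd\psi_b\rangle=\langle Q_b^*Q_ac_a,\dd c_b\rangle$, and $\|Q_b^*Q_ac_a\|\leq1$. By Hadamard's inequality, $|\omega|\leq\sum_P|\dd c_P|$. Here $P$ runs over the sets of $p$ of the $kr$ coordinates of $(c_1,\ldots,c_k)$, and $\dd c_P$ is the wedge product of their differentials. By the area formula,
\begin{align}
\int_{\mathscr M_{\mathbf E}}|\dd c_P|\ =\ \int_{[-1,1]^p}\#\{\text{points of }\mathscr M_{\mathbf E}\text{ with }c_P=y\text{ and }\dd c_P\neq0\}\ \dd y .
\end{align}
By the inverse function theorem, each point counted is isolated in the algebraic set $\mathscr Z\cap\{c_P=y\}$. A subset of $\R^q$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{q-1}$ connected components \cite{Mil}. The integrand is therefore bounded in terms of $k,r,m$.
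\end{proof}

The next lemma disposes of multiple eigenvalues.
\begin{lemma}\label{lem:mult}
Let $Y$ be a real symmetric matrix with entries independent up to symmetry, and suppose that $Y_{xy}$ has a density. Almost surely, $\psi(x)\psi(y)=0$ for every eigenvector $\psi$ of a multiple eigenvalue.
\end{lemma}
\begin{proof}
Fix the other entries and write $Y=Y_0+uA$, with $A=e_xe_y^*+e_ye_x^*$. By Rellich's theorem the eigenvalues form analytic branches in $u$. Outside a countable set of $u$, branches that meet at $u$ are identical. Their derivatives are the eigenvalues of the compression of $A$ to the eigenspace, so this compression is scalar. A multiple eigenspace contains a unit vector vanishing at $x$, so the scalar is zero.
\end{proof}
Taking $K=\psi\psi^*$, we see that tuples containing a multiple eigenvalue almost surely have zero overlap in Theorems \ref{thm:main} and \ref{thm:and}.

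\section{The Vandermonde bound: proofs of Theorems \ref{thm:main} and \ref{thm:and}}
\subsection{Rotation of rows}
We prove Theorem \ref{thm:main} together with a refinement that will handle exceptional events.

\begin{prop}\label{prop:exc}
Suppose that all $S_{xy}\leq1$, and let $0<\eta\leq1$. Let $\mathscr A,\mathscr B$ be closed sets of symmetric matrices such that $\mathscr B$ contains the $\eta$-neighborhood of $\mathscr A$ in operator norm. Then
\begin{align}
\E\Big[\one(X\in\mathscr A)\ssum f(\boldsymbol\lambda)\,\OO_\Lambda(\EE)^n\Big]\ \leq\ C_k|\Lambda|^n\Big(\frac{\sN}{\eta}\Big)^n\PP(X\in\mathscr B)^{1/2}\int f\Delta .
\end{align}
\end{prop}
\begin{proof}[Proof of Theorem \ref{thm:main} and Proposition \ref{prop:exc}]
For a matrix $A$, let $\Pi_xA$ agree with $A$ on row and column $x$ and vanish elsewhere. Let $W^0,\ldots,W^n$ be independent copies of $W$. Fix $\mathbf x\in\Lambda^n$, with repetitions allowed. Starting from $B_0=W^0$, define for $1\leq l\leq n$
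\begin{align}
B_l&=B_{l-1}-\Pi_{x_l}B_{l-1}+\Pi_{x_l}(\cos\theta_l\,B_{l-1}+\sin\theta_l\,W^l),\\
Z_l&=\Pi_{x_l}(-\sin\theta_l\,B_{l-1}+\cos\theta_l\,W^l),
\end{align}
and put $X(\theta)=X_0+B_n$. This family has three properties.
\begin{itemize}
\item The matrix $X(\theta)-X(0)$ is a polynomial of degree at most $n$. Its range lies in the span of the vectors $e_{x_l}$ and $W^je_{x_l}$, of dimension at most $n(n+2)$. So Lemma \ref{lem:area} applies to every realization, with a constant depending only on $k$.
\item For fixed $\theta$, the matrices $X(\theta),Z_1,\ldots,Z_n$ are independent, with $X(\theta)\sim X$ and $Z_l\sim\Pi_{x_l}W$. This follows by induction from the rotation invariance of Gaussian pairs.
\item The $(y,z)$ entry of $\partial_{\theta_l}X$ is that of $Z_l$ times the product of $\cos\theta_j$ over all $j>l$ with $x_j\in\{y,z\}$. On the cube $\Theta_0=[-\pi/4,\pi/4]^n$ this factor lies in $[2^{-n/2},1]$.
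\end{itemize}

For deterministic orthonormal $\psi_1,\ldots,\psi_k$, define
\begin{align}
\zeta_x^l=\big(\langle\psi_a,(\Pi_xW^l)\psi_b\rangle\big)_{a\leq b}\in\R^n,\qquad \mathscr D_{\mathbf x}(\psi)=\E\,|\det(\zeta_{x_1}^1,\ldots,\zeta_{x_n}^n)|.
\end{align}
Fix $\theta\in\Theta_0$ and condition on $X(\theta)$. The columns in $J$ are then independent centered Gaussian vectors, and the covariance of the $l$-th dominates $2^{-n}$ times that of $\zeta_{x_l}^l$. Since $|\det|$ is convex in each column, Jensen's inequality gives $\E[J\,|\,X(\theta)]\geq2^{-n^2/2}\mathscr D_{\mathbf x}$. We integrate over $\Theta_0$ and apply Lemma \ref{lem:area} to each realization. For any closed $\mathscr A$, this gives
\begin{align}\label{eq:fixedx}
\E\Big[\one(X\in\mathscr A)\osum f(\boldsymbol\lambda)\,\mathscr D_{\mathbf x}\Big]\ \leq\ C_k\,\PP\big(\exists\,\theta\in\Theta_0:X(\theta)\in\mathscr A\big)\int f\Delta .
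\end{align}

We now sum over $\mathbf x$. For a unit vector $\beta\in\R^n$, let $K=\frac12\sum_{a\leq b}\beta_{ab}(\psi_a\psi_b^*+\psi_b\psi_a^*)$, so that $\|K\|_{\HS}^2\geq1/2$. The Gaussian variable $\langle\beta,\zeta_x^l\rangle=\operatorname{Tr}(K\,\Pi_xW^l)$ has variance at least $\sum_yS_{xy}K_{xy}^2$. Therefore
\begin{align}\label{eq:dir}
\sum_{x\in\Lambda}\E|\langle\beta,\zeta_x^l\rangle|\ \geq\ \pi^{-1/2}\OO_\Lambda(\EE).
\end{align}
The modulus of a determinant is the product of the distances from each column to the span of the earlier ones. It is thus at least $\prod_l|\langle\beta_l,\zeta^l_{x_l}\rangle|$, where $\beta_l$ is a unit vector orthogonal to the first $l-1$ columns and determined by them. Applying \eqref{eq:dir} for $l=n,n-1,\ldots,1$ gives
\begin{align}\label{eq:sumx}
\sum_{\mathbf x\in\Lambda^n}\mathscr D_{\mathbf x}\ \geq\ \pi^{-n/2}\OO_\Lambda(\EE)^n .
\end{align}
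Theorem \ref{thm:main} follows from \eqref{eq:fixedx}, \eqref{eq:sumx} and Lemma \ref{lem:mult}, with $\mathscr A$ the set of all symmetric matrices.

For the proposition it remains to bound the probability in \eqref{eq:fixedx}. We have $\|\partial_{\theta_l}X\|\leq R:=(\sum_j\|W^j\|_{\HS}^2)^{1/2}$. If $X(\theta)\in\mathscr A$ for some $\theta\in\Theta_0$, it follows that
\begin{align}
1\ \leq\ (1+nR/\eta)^n\int_{\Theta_0}\one(X(\theta')\in\mathscr B)\ \dd\theta' .
\end{align}
Take expectations, and use the Cauchy--Schwarz inequality and $\E R^{2n}\leq C_k\sN^{2n}$.
\end{proof}

\subsection{Random potentials}
\begin{proof}[Proof of Theorem \ref{thm:and}]
Let $J_{\mathbf x}=|\det(\psi_a(x_l)\psi_b(x_l))_{a\leq b,\,l}|$, which vanishes if two of the $x_l$ coincide. Otherwise we apply Lemma \ref{lem:area} with $\theta=(\omega_{x_1},\ldots,\omega_{x_n})$ and the other variables fixed. This gives
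\begin{align}\label{eq:andx}
\E\osum f(\boldsymbol\lambda)\,J_{\mathbf x}\ \leq\ C_k\rho^n\int f\Delta .
\end{align}
The proof of \eqref{eq:sumx} gives $\sum_{\mathbf x\in\Lambda^n}J_{\mathbf x}\geq2^{-n/2}\OO_\Lambda(\EE)^n$, and the first claim follows.

Now let $k=2$ and $\Lambda=\V$. Put $u_x=(\psi_1(x),\psi_2(x))$ and $\zeta_x=u_xu_x^*$, a vector in the three-dimensional space of symmetric matrices with the Hilbert--Schmidt inner product. Then
\begin{align}
\|\zeta_x\wedge\zeta_y\|=\big(\|u_x\|^4\|u_y\|^4-\langle u_x,u_y\rangle^4\big)^{1/2}\ \geq\ \|u_x\|^2\|u_y\|^2-\langle u_x,u_y\rangle^2 ,
\end{align}
and the right side sums to $2$ over $x,y$. Using the overlap only for the third column, we get $\sum_{\mathbf x}J_{\mathbf x}\geq c\,\OO(\EE)$.

By \eqref{eq:andx} it now suffices to show that $b\leq\sqrt2\,\OO$. Diagonalize the minimizing $K$, so that $\OO=\|\alpha_1\phi_1^2+\alpha_2\phi_2^2\|_1$ with $\phi_1,\phi_2$ orthonormal and $|\alpha_1|\geq2^{-1/2}$. Summing the entries gives $|\alpha_1+\alpha_2|\leq\OO$, and hence $|\alpha_1|\,\|\phi_1^2-\phi_2^2\|_1\leq2\OO$. The basis $(\phi_1\pm\phi_2)/\sqrt2$ shows that $2b\leq\|\phi_1^2-\phi_2^2\|_1$.
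\end{proof}

\section{Level repulsion on expanders: proof of Theorem \ref{thm:exp}}
Throughout this section the model is $(L,\e)$-expanding, $N$ is large, and $E\in\R$ is fixed. All estimates are uniform in $E$. In the non-bipartite case we regard every vector as balanced. Let $\mathscr B(r,r')$ be the closed set of symmetric matrices $Y$ for which some balanced $k$-plane $\EE$ satisfies
\begin{align}\label{eq:bad}
\|(Y-E)|_{\EE}\|\leq r,\qquad\OO(\EE)\leq r' .
\end{align}
\begin{prop}\label{prop:overlap}
There are $c>0$ and $r_0\in(0,1)$ such that $\PP(X\in\mathscr B(r,r))\leq r^{cN^\e}$ for all $0<r\leq r_0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Since $(\NN_I)_k\leq\sN^k$, we may assume $0<|I|\leq r_0/2$. Take $E\in I$, put $r_j=2^{-j}r_0$, and let $j_*$ be the largest $j$ with $r_j\geq2|I|$. We sort the tuples of eigenvalues in $I$ by their overlap.

By Theorem \ref{thm:main}, those with $\OO>r_0$ contribute at most $C(N|I|)^n$ to $\E(\NN_I)_k$. If a tuple has $r_{j+1}<\OO\leq r_j$ with $j<j_*$, then $X\in\mathscr B(r_j/2,r_j)$. The $r_j/2$-neighborhood of this set lies in $\mathscr B(r_j,r_j)$, and $S_{xy}\leq2N^{-\e}\leq1$. By Propositions \ref{prop:exc} and \ref{prop:overlap}, these tuples contribute at most
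\begin{align}
C(N|I|)^n\sum_{j\geq0}N^nr_j^{cN^\e/2-2n}\ \leq\ C(N|I|)^n .
\end{align}
The remaining tuples exist only if $X\in\mathscr B(r_{j_*},r_{j_*})$. They contribute at most $\sN^kr_{j_*}^{\,n}\leq(4\sN|I|)^n$.
\end{proof}

To prove Proposition \ref{prop:overlap}, we show that approximate eigenvectors have many entries that are not too small, and then use expansion to bound the overlap.

\subsection{Spreading of approximate eigenvectors}
For an integer $m\geq1$ and a vector $\phi$, let $b_m$ be the $m$-th largest of the $|\phi(y)|$, and put $\nu_m(\phi)^2=\sum_y\min(\phi(y)^2,b_m^2)$. Then $\nu_m\geq d_m$ and $\nu_1(\phi)=\|\phi\|$.

\begin{lemma}\label{lem:one}
Let $T\subset\V$ satisfy $|T|\leq\min(N/(4L),mN^\e)$. Let $Z=(Z_y)_{y\notin T}$ have independent Gaussian entries with variances $(S\phi^2)_y$ and arbitrary means. There is $c_0=c_0(L)>0$ such that for $0<s\leq1/(4eL)$,
\begin{align}
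\PP\big(\|Z\|<s\,\nu_m(\phi)\big)\ \leq\ s^{c_0\min(N,\,mN^{2\e})}.
\end{align}
\end{lemma}
\begin{proof}
We may assume $\nu_m(\phi)=1$. Then $p=\min(\phi^2,b_m^2)$ is a probability vector with entries at most $1/m$, so $\|p\|^2\leq1/m$. The variances dominate $q=Sp$, and $\sum_yq_y\geq1/L$. By expansion, $q$ is the sum of a vector with entries in $[0,1/N]$ and a vector of norm at most $N^{-\e}m^{-1/2}$. Hence
\begin{align}
\sum_{y\in T}q_y\leq\frac1{4L}+N^{-\e/2}\leq\frac1{2L},\qquad\sum_yq_y^2\leq\frac{2(L+1)}N+\frac2{mN^{2\e}} .
\end{align}
Apply Lemma \ref{lem:ball} with $a=1/(2L)$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $j_0=\lceil2/\e\rceil$. There are $\delta,s_0,c>0$ such that for $0<s\leq s_0$ and $\tau=s^{3j_0}$, the following holds with probability at least $1-s^{cN^\e}$. Every balanced unit vector $\psi$ with $\|(X-E)\psi\|\leq\tau^5$ has, in each of $\V_1$ and $\V_2$, at least $\delta N$ entries of modulus at least $\tau^5/\sqrt{\sN}$.
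\end{lemma}
\begin{proof}
By (G1) and (G4), we have $\|X\|\leq1/(4s)$ outside an event of probability $\exp(-cN^\e/s^2)$. If this bound holds and there is any unit $\psi$ with $\|(X-E)\psi\|\leq1$, then $\|X-E\|\leq1/s$. We use these norm bounds only in the deterministic parts of the argument.

\emph{Step 1: the whole vector.} We claim that for a small constant $\delta_1$, outside an event of probability $s^{cN^\e}$,
\begin{align}\label{eq:step1}
\|\psi\|=1,\quad\|(X-E)\psi\|\leq\tau\qquad\Longrightarrow\qquad d_{\delta_1N}(\psi)\geq\tau .
\end{align}
Put $m_0=1$ and $m_{j+1}=\min(\lfloor N^\e\rfloor m_j,\lfloor\delta_1N\rfloor)$, so that $m_{j_0}=\lfloor\delta_1N\rfloor$. For $j<j_0$, take a $\tau$-net of the $m_{j+1}$-sparse vectors in the unit ball. By \eqref{eq:net}, the logarithm of its size is at most
\begin{align}
m_{j+1}\Big(\log\frac{3e\sN}{m_{j+1}}+3j_0\Big)\log\frac1s\ \leq\ \frac{c_0}2\min(N,m_jN^{2\e})\log\frac1s .
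\end{align}
Here we used $m_{j+1}\leq\min(\delta_1N,m_jN^\e)$ and chose $\delta_1\leq1/(4L)$ small, independently of $s$. For a net point $\phi$ with support $T$, the entries of $(X-E)\phi$ outside $T$ are independent, with variances $(S\phi^2)_y$. By Lemma \ref{lem:one} and a union bound, we may assume that $\|(X-E)\phi\|\geq s\nu_{m_j}(\phi)$ for every $j<j_0$ and every point $\phi$ of the $j$-th net.

Let $\psi$ be as in \eqref{eq:step1}. Put $t_0=1$, and $t_j=d_{m_j}(\psi)$ for $j\geq1$. Choose $\phi$ in the $j$-th net with $\|\psi-\phi\|\leq h_j:=t_{j+1}+\tau$. Then $\nu_{m_j}(\phi)\geq t_j-h_j$, and so $s(t_j-h_j)\leq\tau+h_j/s$. This gives $t_{j+1}\geq s^2t_j/3-\tau$. For $s\leq1/6$, induction yields $t_j\geq s^{3j}$, which proves \eqref{eq:step1}.

\emph{Step 2: each side.} Suppose the model is bipartite. We assume \eqref{eq:step1} both at energy $E$ and at energy $0$. Let $\psi=(u,v)$ be as in the lemma. We show that $d_{\delta N}(u)\geq\tau^5$ for a small $\delta\leq\delta_1/2$. The argument for $v$ is the same, with rows and columns exchanged.

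If $|E|\leq\tau/4$, then $\sqrt2(u,0)$ satisfies the hypothesis of \eqref{eq:step1} at energy $0$, and we are done. Suppose that $|E|>\tau/4$. Let $m=\lfloor\delta_1N/2\rfloor$, and take a $\tau^5$-net of the $\delta N$-sparse vectors in the unit ball of $\R^{\V_1}$. For a net point $\hat u$ with support $T$, the vector $\hat v=H^*\hat u/E$ depends only on the rows of $H$ in $T$. Conditioning on these rows, Lemma \ref{lem:one} shows that
\begin{align}\label{eq:step2}
\|(H\hat v)|_{\V_1\setminus T}\|\ \geq\ s\,d_m(\hat v)
\end{align}
fails with probability at most $s^{c_0N}$. For $\delta$ small, independently of $s$, the net has at most $s^{-c_0N/2}$ points. So we may assume \eqref{eq:step2} for all of them.

If $d_{\delta N}(u)<\tau^5$, choose $\hat u$ with $\|u-\hat u\|\leq2\tau^5$. From $\|Ev-H^*u\|\leq\tau^5$ we get $\|v-\hat v\|\leq4\tau^4/s$. Since $\hat u$ is $\delta_1N/2$-sparse, \eqref{eq:step1} gives $d_m(\hat v)\geq\tau/2$. On the other hand, the left side of \eqref{eq:step2} is at most
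\begin{align}
\|(X-E)(\hat u,\hat v)\|\ \leq\ 7\tau^4/s^2\ <\ s\tau/2 ,
\end{align}
a contradiction.

In both cases, the restriction of $\psi$ to each $\V_i$ is at distance at least $\tau^5$ from the $\delta N$-sparse vectors. This implies the stated bound on its entries.
\end{proof}

\subsection{From spreading to overlap}
\begin{proof}[Proof of Proposition \ref{prop:overlap}]
Work on the event of Lemma \ref{lem:spread}. Let $\EE$ be a balanced $k$-plane with $\|(X-E)|_\EE\|\leq\tau^5$ and orthonormal basis $(\psi_a)$. Put $h=\tau^5/\sqrt{\sN}$ and $z_y=h^{-1}(\psi_a(y))_a\in\R^k$. For every unit $\beta\in\R^k$, we have
\begin{align}\label{eq:slab}
|\langle z_y,\beta\rangle|\geq1\quad\text{for at least $\delta N$ points $y$ of each }\V_i .
\end{align}

The $z_y$ may have very different lengths, so we first normalize them, as is done for robust estimators of scatter \cite{Ma}. Let $\gamma=\delta N/(4k)$, and for positive definite $Q$ put
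\begin{align}
\Phi(Q)\ =\ \sum_{y\in\V_2}\log(1+z_y^*Qz_y)-\gamma\log\det Q .
\end{align}
If $q_a$ are the eigenvalues of $Q$, then \eqref{eq:slab} for its top eigenvector gives $\Phi(Q)\geq\gamma\sum_a(4\log(1+q_a)-\log q_a)$. Hence $\Phi$ has a minimizer $Q$. At this point, the vanishing of the gradient reads
\begin{align}
\sum_{y\in\V_2}w_yw_y^*=\gamma\operatorname{Id},\qquad w_y=\frac{Q^{1/2}z_y}{(1+z_y^*Qz_y)^{1/2}} .
\end{align}
We have $Q\leq\operatorname{Id}$. Otherwise \eqref{eq:slab} would give $\sum_y\|w_y\|^2\geq\delta N/2>k\gamma$.

Apply the expansion hypothesis to each entry of $w_yw_y^*$, and use $\|w_y\|\leq1$. We obtain
\begin{align}
\sum_{x\in\V_1}\Big\|\sum_{y\in\V_2}S_{xy}w_yw_y^*-\frac{\delta}{4k}\operatorname{Id}\Big\|_{\HS}^2\ \leq\ N^{1-2\e}.
\end{align}
So for all but $\delta N/2$ points $x\in\V_1$,
\begin{align}\label{eq:goodx}
\sum_{y\in\V_2}S_{xy}z_yz_y^*\ \geq\ Q^{-1/2}\Big(\sum_{y\in\V_2}S_{xy}w_yw_y^*\Big)Q^{-1/2}\ \geq\ \frac\delta{8k}\operatorname{Id}.
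\end{align}
Every $K$ in the definition of the overlap has entries $K_{xy}=h^2\langle Az_x,z_y\rangle$, with $A$ symmetric and $\|A\|_{\HS}=1$. Some eigenvalue of $A$ has modulus at least $k^{-1/2}$. By \eqref{eq:slab}, we have $\|Az_x\|\geq k^{-1/2}$ for at least $\delta N$ points of $\V_1$, and at least $\delta N/2$ of these satisfy \eqref{eq:goodx}. Hence $\OO(\EE)\geq cNh^2>\tau^{11}$, after decreasing $s_0$. The proposition follows with $r=\tau^{11}=s^{33j_0}$.
\end{proof}

\section{Dyson Brownian motion: proof of Theorem \ref{thm:dbm}}
Here $X$ is the linearization of $H$, and $S_{xy}=t/N$ for $x,y$ on opposite sides. Let $\EE$ be balanced, and write $K=\sum_a\alpha_a\psi_a\psi_a^*$ in an orthonormal basis of $\EE$, with $\sum_a\alpha_a^2=1$. The restrictions of the $\psi_a$ to either side are orthogonal, with squared norm $1/2$. Therefore
\begin{align}\label{eq:row}
\sum_yS_{xy}K_{xy}^2\ =\ \frac t{2N}\,a_x^2,\qquad a_x^2:=\sum_a\alpha_a^2\psi_a(x)^2 .
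\end{align}
Since $\sum_{x\in\V_2}a_x^2=1/2$, we always have
\begin{align}\label{eq:trivial}
\OO_{\V_2}(\EE)\ \geq\ \tfrac12\sqrt{t/N}.
\end{align}

\subsection{Arbitrary initial data}
H\"older's inequality gives $\sum a_x\geq(\sum a_x^2)^{3/2}(\sum a_x^4)^{-1/2}$. Hence
\begin{align}
\OO_{\V_2}(\EE)\geq c\sqrt{t/N}\,\Sigma^{-1/2},\qquad\Sigma=\sum_{x\in\V_2}\Big(\sum_a\psi_a(x)^2\Big)^2,
\end{align}
and $\Sigma$ does not depend on the basis of $\EE$. Replace $V$ by $VO$, where $O$ is an independent Haar orthogonal matrix. This does not change $p_k$. Given the singular values, each right singular vector is now uniform on the sphere, up to sign. So the conditional mean of $\Sigma$ is at most $3k^2/N$, and by Jensen's inequality that of $\OO_{\V_2}^n$ is at least $c\,t^{n/2}$. Part (1) follows by averaging Theorem \ref{thm:main}, with $\Lambda=\V_2$, over $O$.

\subsection{Regular initial data}
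By orthogonal invariance we may take $V$ diagonal. Put $\ell=\log N$ and $\Gamma=t\ell^3$, and let $\mathscr I=\{i:|V_i-E|\leq\Gamma\}$. By \eqref{eq:reg}, $m:=|\mathscr I|$ is of order $N\Gamma$. We take $\Lambda=\mathscr I\cup(M+\mathscr I)$. Since $\Gamma<E$, the projection $P=\one(|X_0-E|\leq\Gamma)$ has range spanned by the vectors $f_i=(e_i+e_{M+i})/\sqrt2$, $i\in\mathscr I$.

Define $F=\max(|X_0-E|,\Gamma)$ by functional calculus. A dyadic sum using \eqref{eq:reg} and $E\geq1/L$ gives $\operatorname{Tr}F^{-1}\leq CN\ell$. By (G1) and (G3), outside an event of probability $e^{-cN\Gamma}$,
\begin{align}\label{eq:chevet}
\|F^{-1/2}WF^{-1/2}\|\ \leq\ C\sqrt{t\ell/\Gamma}\ =\ C/\ell .
\end{align}
Assume \eqref{eq:chevet}, and let $\psi$ be a unit vector with $\|(X-E)\psi\|\leq2t$. Since $F=|X_0-E|$ on the range of $P^\perp$,
\begin{align}
\|F^{1/2}P^\perp\psi\|\ \leq\ \|F^{-1/2}(X_0-E)\psi\|\ \leq\ \frac{2t}{\sqrt\Gamma}+\frac C\ell\big(\sqrt\Gamma+\|F^{1/2}P^\perp\psi\|\big).
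\end{align}
Thus $\|F^{1/2}P^\perp\psi\|\leq C\sqrt\Gamma/\ell$. It follows that $\|P\psi\|\geq1/2$ and $\|PWP^\perp\psi\|\leq C\Gamma/\ell^2$. For $\phi=P\psi/\|P\psi\|$ and $Y=P(X-E)P$, we obtain
\begin{align}\label{eq:compressed}
\|Y\phi\|\leq Ct\ell,\qquad\|Y\|\leq2\Gamma .
\end{align}

We now work in the basis $(f_i)$, in which the entries of $Y$ above the diagonal are independent Gaussians of variance $t/(2N)$. Fix an $(m/\ell)$-sparse unit vector $\hat\phi$. Lemma \ref{lem:ball}, applied to the entries outside its support, gives $\|Y\hat\phi\|\geq c\sqrt{t\Gamma}=ct\ell^{3/2}$ with probability at least $1-e^{-cm}$. By \eqref{eq:net}, such vectors have an $\ell^{-2}$-net of size $e^{o(m)}$, so we may assume this bound on the whole net.

If $d_{m/\ell}(\phi)\leq\ell^{-2}$, then $\phi$ is within $3\ell^{-2}$ of the net, and \eqref{eq:compressed} gives $ct\ell^{3/2}\leq Ct\ell$. This is false for large $N$. Since $d_j(\phi)\leq j^{-1/2}\|\phi\|_1$ for every $j$, we conclude that
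\begin{align}
\sum_{x\in\Lambda}|\psi(x)|\ \geq\ \tfrac12\|\phi\|_1\ \geq\ \tfrac12\ell^{-5/2}\sqrt m .
\end{align}
In \eqref{eq:row} we have $a_x\geq k^{-1/2}|\psi_a(x)|$ for the index $a$ maximizing $|\alpha_a|$. Hence, outside an event of probability $e^{-cN^\e}$, every balanced $k$-plane with $\|(X-E)|_\EE\|\leq2t$ satisfies
\begin{align}
\OO_\Lambda(\EE)\ >\ \mu:=c\,\ell^{-5/2}\sqrt{mt/N}.
\end{align}

Let $f\geq0$ be supported in $[E-t,E+t]^k$. We have $|\Lambda|/\mu\leq CN\ell^4$. By Theorem \ref{thm:main}, the tuples with $\OO_\Lambda>\mu$ contribute at most $C(N\ell^4)^n\int f\Delta$ to $\int fp_k$. For the others, define $\mathscr B(r,r')$ by \eqref{eq:bad} with $\OO_\Lambda$ in place of $\OO$. Apply Proposition \ref{prop:exc} on the set $\V_2$, with $\mathscr A=\mathscr B(t,\mu)$, $\mathscr B=\mathscr B(2t,\mu)$ and $\eta=t$. By \eqref{eq:trivial}, these tuples contribute at most $N^Ce^{-cN^\e}\int f\Delta$. This proves part (2). \qed

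\section{Wegner and Minami estimates: proof of Theorem \ref{thm:wm}}
For a vector $\psi$, put
\begin{align}\label{eq:w}
\sigma_x(\psi)=(S\psi^2)_x^{1/2},\qquad w(\psi)=\sum_x|\psi(x)|\,\sigma_x(\psi).
\end{align}
Then $w(\psi)\leq\|\psi\|^2$, and for unit $\psi$ it is the overlap of the line through $\psi$. We show that $w$ controls the quadratic form of $W$ outside a small set of vertices. On that set a crude estimate will suffice.

\subsection{A bound on the quadratic form}
Write $W_{xy}=S_{xy}^{1/2}g_{xy}$ when $S_{xy}>0$. Partition $\R$ into intervals of length $D^{-2}$ covering $[-D,D)$ and two unbounded cells. Let $\mathscr F$ be the finite $\sigma$-algebra that records the cell of each $g_{xy}$.

\begin{prop}\label{prop:form}
For $\e\in(0,1)$ and $q\geq1$ there are $B$ and $D_0$, depending only on $\e,q,a$, with the following property. If $D\geq D_0$, there is an $\mathscr F$-measurable set $R\subset\V$ with $\E|R|\leq\sN D^{-q}$ such that
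\begin{align}
|\langle\psi,W\psi\rangle|\ \leq\ Bw(\psi)+5\e\|\psi\|^2\qquad\text{for all $\psi$ vanishing on $R$}.
\end{align}
\end{prop}
\begin{proof}
Let $(\gamma_x)$ be independent standard Gaussians and put $\xi_x=(2|\gamma_x|-B)_+^2$. Choose $B$ so that $\E\xi_x\leq\e^2/16$. Let $m=\lceil2(B+3)/\e\rceil$ and $q'=8m+q+2$.

\emph{Step 1: flat vectors.} Let $\mathscr U$ be the set of unit vectors with $u(x)^2\leq D^{q'}/\sN$ for all $x$. Let $\zeta$ be a centered Gaussian vector with covariance $(S^2)^{1/2}$, independent of $\gamma$. Its variances are at most $((S^2)_{xx})^{1/2}\leq D^{-a/2}$. By (G2), (G5) and the Cauchy--Schwarz inequality,
\begin{align}
\E\sup_{u\in\mathscr U}\big(\langle u,Wu\rangle-Bw(u)\big)\ &\leq\ \E\sup_{u\in\mathscr U}\Big(2\sum_x\gamma_xu(x)\sigma_x(u)+\langle u^2,\zeta\rangle-Bw(u)\Big)\nonumber\\
&\leq\ \E\sup_{u\in\mathscr U}\langle u^2,S\xi\rangle^{1/2}+\E\sup_{u\in\mathscr U}\langle u^2,\zeta\rangle .\label{eq:sup}
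\end{align}
For any vector $v$, any $u\in\mathscr U$ and any $p\geq1$, we have $\langle u^2,v\rangle\leq(D^{q'}\sN^{-1}\sum_x|v_x|^p)^{1/p}$. Take $p=8q'/a$. The entries of $\zeta$ have $L^p$ norm at most $CD^{-a/4}$. By the Marcinkiewicz--Zygmund inequality, those of $S(\xi-\E\xi)$ have $L^p$ norm at most $CD^{-a/2}$. So \eqref{eq:sup} is at most $\e/4+CD^{-a/8}\leq\e/2$. Since $\langle u,Wu\rangle$ has variance at most $2D^{-a}$, (G1) and symmetry give
\begin{align}\label{eq:flat}
\PP\big(\exists\,u\in\mathscr U:\ |\langle u,Wu\rangle|>Bw(u)+\e\big)\ \leq\ 2e^{-\e^2D^a/16}.
\end{align}

\emph{Step 2: the exceptional set.} Let $R_0$ be the set of $x$ for which some $g_{xy}$ lies in an unbounded cell. Then $\E|R_0|\leq2\sN De^{-D^2/2}$. On $\V\setminus R_0$, define $\hat W$ by rounding each $g_{xy}$ to the left end of its cell. On this set of indices, $\|W-\hat W\|\leq D^{-3/2}\leq\e$, and the rows of $W$ have $\ell^1$ norm at most $D^{3/2}$.

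Call a vector \emph{narrow} if the moduli of its nonzero entries are within a factor $D^{4m}$ of each other. For each sign, consider the narrow $\phi$ that vanish on $R_0$ and satisfy
\begin{align}\label{eq:viol}
\pm\langle\phi,\hat W\phi\rangle\ >\ Bw(\phi)+2\e\|\phi\|^2 .
\end{align}
Let $T_\pm$ be a support of largest cardinality among them, or the empty set if there are none. Let $R$ consist of $R_0$, the sets $T_\pm$, and the neighbors of $T_\pm$ in the graph of $S$. It is $\mathscr F$-measurable.

If $|T_\pm|\geq\sN D^{-q-2}$, the corresponding $\phi/\|\phi\|$ lies in $\mathscr U$, and the event in \eqref{eq:flat} occurs. Hence for large $D$,
\begin{align}
\E|R|\ \leq\ 2\sN\big(De^{-D^2/2}+(D+1)D^{-q-2}+e^{-\e^2D^a/16}\big)\ \leq\ \sN D^{-q}.
\end{align}
No narrow vector vanishing on $R$ satisfies \eqref{eq:viol}. Otherwise, scale it and the maximizer so that their smallest nonzero moduli equal one, and add them. The sum is narrow and has larger support. It satisfies \eqref{eq:viol}, because both sides are additive over disjoint, non-adjacent supports. Therefore every narrow $\phi$ vanishing on $R$ satisfies
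\begin{align}\label{eq:narrow}
|\langle\phi,W\phi\rangle|\ \leq\ Bw(\phi)+3\e\|\phi\|^2\ \leq\ (B+3)\|\phi\|^2 .
\end{align}

\emph{Step 3: general vectors.} Let $\psi$ be a unit vector vanishing on $R$. For $j\in\mathbb Z$, let $\psi^{[j]}$ be its part on $\{D^{4j}\leq|\psi|<D^{4j+4}\}$. Choose a residue class $\mathscr J$ modulo $m$ with
\begin{align}
\sum_{j\in\mathscr J}\big(\|\psi^{[j]}\|^2+\|\psi^{[j+1]}\|^2\big)\ \leq\ 2/m .
\end{align}
Cutting after each $j\in\mathscr J$ splits $\psi$ into narrow blocks. By \eqref{eq:narrow}, the terms of $\langle\psi,W\psi\rangle$ within blocks contribute at most $Bw(\psi)+3\e$ in modulus. By \eqref{eq:narrow} for $\psi^{[j]}\pm\psi^{[j+1]}$, adjacent layers across the cuts contribute at most $2(B+3)/m\leq\e$. Every other pair of sites satisfies $|\psi(x)\psi(y)|\leq D^{-4}(\psi(x)^2+\psi(y)^2)$. These pairs contribute at most $2D^{-5/2}\leq\e$.
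\end{proof}

\subsection{Induction on the number of levels}
The induction follows the scheme of \cite{CGK}. Let $\NN_I^{(x)}$ count the eigenvalues of the matrix with row and column $x$ removed. Interlacing gives
\begin{align}\label{eq:interlace}
(\NN_I-1)_{k-1}\ \leq\ (\NN_I^{(x)})_{k-1}\qquad\text{whenever }\NN_I\geq1 .
\end{align}

We begin with the crude estimate. Let $Y$ be symmetric with entries independent up to symmetry. Suppose that at most $D$ entries in each row are not identically zero, and that each of these has a density $p$ with $|u|p(u)\leq Q$. Put $m_{xy}=\sum_{\lambda_i\in I}|Y_{xy}\psi_i(x)\psi_i(y)|$. By Lemma \ref{lem:area} with $k=1$ and $\theta=Y_{xy}$, and by Lemma \ref{lem:mult}, the mean of $m_{xy}$ given all other entries is at most $CQ|I|$. Also $\kappa\NN_I\leq\sum_{x,y}m_{xy}$. Induction with \eqref{eq:interlace} gives
\begin{align}\label{eq:crude}
\E(\NN_I)_k\leq C(QD\sN|I|)^k,\qquad\E\sum_ym_{xy}(\NN_I^{(x)})_{k-1}\leq C(QD|I|)^k\sN^{k-1}.
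\end{align}

Apply Proposition \ref{prop:form} with $\e=\kappa/10$ and $q=4k$. If $D<D_0$, the theorem follows from \eqref{eq:crude} with $Y=W$ and $Q=1$. Otherwise put $w_x=\sum_{\lambda_i\in I}|\psi_i(x)|\sigma_x(\psi_i)$. We apply the proposition to the restriction of each eigenvector to $\V\setminus R$, and sum over $\lambda_i\in I$. With \eqref{eq:interlace}, this gives
\begin{align}\label{eq:last}
\frac\kappa2(\NN_I)_k\ \leq\ B\sum_xw_x(\NN_I^{(x)})_{k-1}+2\sum_{x\in R}\sum_ym_{xy}(\NN_I^{(x)})_{k-1}.
\end{align}

Condition on the entries outside row and column $x$. Theorem \ref{thm:main}, for one level and $\Lambda=\{x\}$, bounds the conditional mean of $w_x$ by $C|I|$. The minor satisfies the hypotheses of Theorem \ref{thm:wm}. So by induction on $k$, the first sum in \eqref{eq:last} has mean at most $C(\sN|I|)^k$.

For the second sum, condition on $\mathscr F$. The entries remain independent, and we may take $Q=3D^3$. Indeed, $\sup|u|p(u)$ is scale invariant, is at most $eD^3$ on a bounded cell, and is at most $D^2+1$ on an unbounded one. By \eqref{eq:crude}, this sum has mean at most $CD^{4k}|I|^k\sN^{k-1}\E|R|\leq C(\sN|I|)^k$. \qed

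\section{Appendix}
\subsection{Gaussian estimates}
We use the following known results.
\begin{itemize}
\item[(G1)] If a bounded Gaussian process has variances at most $\sigma^2$, its supremum exceeds its expected supremum by $u$ with probability at most $e^{-u^2/2\sigma^2}$ \cite[Chapter 2]{AT}.
\item[(G2)] If two bounded Gaussian processes have equal means and $\E(Z_u-Z_v)^2\leq\E(Z_u'-Z_v')^2$ for all $u,v$, then $\E\sup Z\leq\E\sup Z'$ \cite[Theorem 2.2.3]{AT}.
\item[(G3)] If $G$ has independent standard Gaussian entries, then $\E\|AGB\|\leq\|A\|\|B\|_{\HS}+\|A\|_{\HS}\|B\|$. This is the Chevet--Gordon inequality; see \cite[Proposition 10.1]{HMT}.
\item[(G4)] For $\sN\geq2$, $\E\|W\|\leq C\max_x(\sum_yS_{xy})^{1/2}+C(\max_{x,y}S_{xy}\log\sN)^{1/2}$ \cite{BvH}.
\item[(G5)] With $\sigma_x$ as in \eqref{eq:w}, for all $u,v$ \cite[Lemma 4.6]{vH},
\[
\E\big(\langle u,Wu\rangle-\langle v,Wv\rangle\big)^2\leq4\sum_x\big(u(x)\sigma_x(u)-v(x)\sigma_x(v)\big)^2-\langle u^2-v^2,S(u^2-v^2)\rangle .
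\]
\end{itemize}

\subsection{Nets and small balls}
Let $1\leq m\leq d$ and $0<\eta\leq1$. By the volume bound on each coordinate subspace, the $m$-sparse vectors in the unit ball, or unit sphere, of $\R^d$ contain an $\eta$-net of size at most
\begin{align}\label{eq:net}
\Big(\frac{3ed}{m\eta}\Big)^m .
\end{align}
\begin{lemma}\label{lem:ball}
Let $Z_y$ be independent Gaussians with arbitrary means and with variances at least $q_y\geq0$. If $\sum q_y\geq a>0$ and $\sum q_y^2\leq a^2/m$, then $\PP(\sum Z_y^2\leq s^2a)\leq(2es^2)^{m/8}$ for all $s>0$.
\end{lemma}
\begin{proof}
Let $b=2a/m$. The $q_y$ that exceed $b$ have sum at most $a/2$, so the others have sum at least $a/2$. For the latter and for $\beta>0$, concavity of the logarithm gives
\begin{align}
\E e^{-\beta Z_y^2}\ \leq\ (1+2\beta q_y)^{-1/2}\ \leq\ (1+2\beta b)^{-q_y/(2b)} .
\end{align}
So the probability is at most $e^{\beta s^2a}(2\beta b)^{-m/8}$. Take $\beta=m/(8s^2a)$.
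\end{proof}

\end{document}
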